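# Pathwise Predefined-time Stabilization for Strict-feedback Systems with Brownian or Rough Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies predefined-time stabilization of noisy systems for all initial states at once. Existing stochastic designs bound $\sup_{x_0}\mathbb E\,T(x_0)$, where $T$ is the settling time. We show that their Lyapunov condition can hold with an arbitrarily small bound although, almost surely, some initial state never converges. We then consider high-order strict-feedback systems whose drift obeys the usual homogeneous bound near the origin and whose diffusion terms are smooth, triangular and zero at the origin. Growth at infinity is unrestricted. A continuous time-invariant feedback is constructed that brings the whole state space to the origin by a prescribed time, with any prescribed probability below one. The noise has a given law and may be a Wiener process, any scalar continuous process, or any random geometric rough path. For Wiener noise, and for scalar fractional Brownian motion of any Hurst index, $\mathbb E\sup_{x_0}T(x_0)$ can be made arbitrarily small. For an equicontinuous family of scalar noise paths, the deadline can be met on every path. Among single-input linear systems, this last property characterizes the strict-feedback structure.

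## 1. Introduction

Many control tasks have a deadline. Finite-time stability [1] guarantees that each trajectory reaches the equilibrium, fixed-time stability [2] bounds the time needed independently of the initial state, and predefined-time stabilization [3] lets the designer choose the bound. For a deterministic plant, the last property means that the whole state space has been mapped to the origin at the chosen time.

For Itô systems, finite-time stability was developed in [4,5]. Zhang and Xu [6] introduced stochastic predefined-time stabilization, which requires that $\sup_{x_0}\mathbb E\,T(x_0)$ can be made arbitrarily small by state feedback. They gave a Lyapunov criterion and a design for high-order strict-feedback systems. Li and Krstic [7] obtained prescribed-time convergence in mean square with time-varying gains. See [8] for recent work on stochastic backstepping.

These results fix the initial state before the noise is drawn. They do not say whether, for one realization of the noise, there is any time by which all trajectories have settled. The distinction matters when many copies of a plant share a disturbance, or when the initial state is correlated with it. Moreover, the proofs use the infinitesimal generator, which is unavailable for fractional and other non-Markovian noises.

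The gap between individual trajectories and whole flows is familiar in the theory of random dynamical systems [9,10]. For rough equations, simultaneous non-explosion is proved in [11,12] under restrictions on the growth of the diffusion and of the tangential drift. The closest result to ours is that of Bonnefoi, Chandra, Moinat and Weber [13]. They bound the solutions of $dy=-|y|^{m-1}y\,dt+\sigma(y)dw$ independently of the initial state, for $\sigma$ of suitable polynomial growth. There the damping acts on every coordinate, and the conclusion is boundedness. In control, colored noise has been treated through random ordinary differential equations [14], and rough signals have been used as designed inputs [15]. We know of no earlier design that makes the entire flow of a general strict-feedback system collapse in a prescribed time under Brownian or rough noise.

Our contributions are as follows.

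1. We introduce the common settling time $T^*=\sup_{x_0}T(x_0)$. In every dimension $n\ge2$, the criterion of [6] can hold with any bound while $T^*=\infty$ almost surely (Theorem 2.1).

2. Consider the drift class of [6], with smooth triangular diffusion terms that vanish at the origin and have arbitrary growth. For any $\alpha>0$ and $\delta\in(0,1)$, we construct a continuous time-invariant feedback with $\mathbb P(T^*>\alpha)\le\delta$. This holds for Wiener noise, scalar continuous noise and geometric rough noise. For Wiener noise and scalar fractional Brownian motion we also obtain $\mathbb E\,T^*\le\alpha/(1-\delta)$ (Theorem 3.1). A time-varying version gives $T^*<\alpha$ almost surely (Corollary 3.2).

3. For the same systems, one feedback meets the deadline on every path of a given equicontinuous family of scalar noises (Corollary 3.1). For single-input linear plants, this is possible for all such families and all deadlines if and only if the plant is controllable and the noise is triangular in its controllability basis (Theorem 3.2).

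We use three known ideas: the flow transformation of [16–18,11], nested scalar gains as in [20], and homogeneous weights as in [21,6]. The difficulty is a circularity. Higher gains produce larger excursions, on which the noise acts faster and calls for still higher gains. We break it by estimating increments of each coordinate on its own time scale. No virtual controller is differentiated.

Section 2 gives the definitions, the counterexample and a convergence criterion. Section 3 contains the design. Section 4 gives two examples, Section 5 concludes, and Section 6 proves two auxiliary results.

**Notation:** $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ is the maximum norm of a vector or the largest absolute row sum of a matrix. We write $\bar x_i=(x_1,\dots,x_i)$ and $\lceil a\rfloor^q=\operatorname{sign}(a)|a|^q$. A prime denotes transposition and $D$ the spatial Jacobian. Smooth means $C^\infty$, and $C_b^\infty$ consists of the smooth maps that are bounded together with each derivative.

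## 2. Pathwise predefined-time stabilization

Consider

$$dx=f(t,x,u)\,dt+g(x)\,dw,\qquad x\in\mathbb R^n,\tag{1}$$

where $f$ is continuous, $f(t,0,0)=0$, and $g:\mathbb R^n\to\mathbb R^{n\times d}$ is smooth with $g(0)=0$. The noise is of one of three types.

- **(N1)** $w$ is a $d$-dimensional Wiener process, and integrals are Itô integrals.
- **(N2)** $d=1$ and $w$ is any process with continuous paths. The solution of $dy=\sigma(y)dw$ is obtained by following the vector field $\sigma$ for the time $w(t)-w(0)$, as in [16,17].
- **(N3)** $w$ is a random weak geometric $p$-rough path over $\mathbb R^d$, for some $p\ge1$ [19].

Type (N2) includes scalar fractional Brownian motion with any Hurst index $H\in(0,1)$. Type (N3) includes the vector case with $H>1/4$.

**Lemma 2.1** ([18, Theorem 4.6.5], [19, Proposition 11.11]; classical for (N2)). *For $\sigma\in C_b^\infty$, the equation $dy=\sigma(y)dw$ generates almost surely a flow of $C^2$ diffeomorphisms $\Phi_t$. The maps $\Phi_t(y)$, $\Phi_t^{-1}(y)$ and their first two spatial derivatives are continuous in $(t,y)$. The solution starting from $y$ at time $s$ is $\Phi_t\circ\Phi_s^{-1}(y)$.*

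We write $\Psi_{s,t}=\Phi_s\circ\Phi_t^{-1}$. This map undoes the action of the noise on $[s,t]$. By uniqueness and continuity, the flow fixes every zero of $\sigma$.

**Definition 2.1.** Let $b(t)$ be measurable and locally bounded. A continuous path $x$ *solves* $dx=b\,dt+\sigma(x)dw$ if $z(t)=\Phi_t^{-1}(x(t))$ is locally absolutely continuous and

$$\dot z=[D\Phi_t(z)]^{-1}b(t)\quad\text{a.e.}\tag{2}$$

Equivalently, by the chain rule, for all $s\le t$,

$$\Psi_{s,t}(x(t))=x(s)+\int_s^tD\Psi_{s,v}(x(v))\,b(v)\,dv.\tag{3}$$

For system (1), fix $g^N\in C_b^\infty$, $N=1,2,\dots$, equal to $g$ on $\{\|y\|<2N\}$. A path is a *solution* if (2) holds with $\sigma=g^N$ and $b=f(t,x,u)$ on each compact interval on which $\|x\|<2N$.

**Lemma 2.2.** *The following hold outside a null set.*

*(a) If $\sigma,\tilde\sigma\in C_b^\infty$ agree on an open set $U$, the two equations have the same solutions with values in $U$.*

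*(b) Under a continuous feedback, every initial state has a solution, and a maximal solution with a finite terminal time is unbounded.*

*(c) In case (N1), the paths of any given Itô solution, weak or strong, are solutions in the sense of Definition 2.1.*

The proof is in the Appendix. Only countably many fields $\sigma$ will be used, so the null sets in (a) and (b) are discarded once. For a Lipschitz path in (N2), Definition 2.1 reduces to the ordinary equation $\dot x=f+g\dot w$.

**Definition 2.2.** For a closed-loop system, the *common settling time* $T^*$ is the infimum of the times $t$ such that every maximal solution starting at time $0$ is global and vanishes on $[t,\infty)$. Here $\inf\emptyset=\infty$.

The origin is *pathwise stable* if for each $\varepsilon>0$ there is a random variable $R_\varepsilon>0$ such that, almost surely, all solutions with $\|x(0)\|<R_\varepsilon$ satisfy $\|x(t)\|<\varepsilon$ for all $t\ge0$.

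System (1) is *pathwise predefined-time stabilizable* if for each $\varsigma>0$ some continuous feedback $u(x)$, with $u(0)=0$, makes the origin pathwise stable and gives $\mathbb E\,T^*\le\varsigma$.

**Remark 2.1.** Probabilities and expectations involving $T^*$ are outer ones. We always bound $T^*$ by a measurable functional of $w$. In case (N1), Lemma 2.2(c) shows that Definition 2.2 implies stability in probability and $\sup_{x_0}\mathbb E\,T(x_0)\le\varsigma$ for all Itô solutions.

Let $\mathcal L$ be the generator of a closed-loop Itô system. The criterion of [6, Theorem 2.1] gives $\sup_{x_0}\mathbb E\,T(x_0)\le\alpha$ when a positive definite, radially unbounded $V\in C^2$ satisfies

$$\mathcal LV\le-\beta(V)/\alpha\qquad(x\ne0),\tag{4}$$

with $\beta$ positive on $(0,\infty)$, $\dot\beta\ge0$ and $\int_0^\infty ds/\beta(s)\le1$. This criterion gives no bound on $T^*$.

**Theorem 2.1.** *For every $n\ge2$ and $\alpha>0$ there is an Itô system with one Wiener process that satisfies (4) and has $T^*=\infty$ almost surely. Its drift is continuous and smooth away from the origin, and its diffusion is smooth and compactly supported.*

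**Proof.** Let $p=(2,0,\dots,0)'$. Take a smooth nonincreasing function $\psi$ with $\psi(0)=10$ and $\psi=0$ on $[1,\infty)$. Put

$$V(x)=|x|^2+\psi(|x-p|^2).$$

A nonzero critical point of $V$ satisfies $|x-p|<1$ and $(1+\dot\psi)(x-p)=-p$. Hence $x_2=0$ and $|1+\dot\psi|>2$ there. Since $\dot\psi\le0$, it follows that $\partial_2^2V=2(1+\dot\psi)<0$ at every such point.

By Sard's theorem, $V$ has a regular value $c\in(9,14)$. Choose a smooth function $\zeta$ that is positive at all nonzero critical points and has compact support in $\{\partial_2^2V<0,\ V\ne c\}$. Define

$$F=-(V^{-1/4}+V)\nabla V,\qquad F(0)=0,\qquad g=(0,\zeta,0,\dots,0)'.$$

For $dx=F\,dt+g\,dw$ we have

$$\mathcal LV=-(V^{-1/4}+V)|\nabla V|^2+\tfrac12\zeta^2\partial_2^2V<0\qquad(x\ne0).$$

Outside the ball $|x-p|\le1$, this equals $-4(V^{3/4}+V^2)$. By compactness, $\mathcal LV\le-\epsilon(V^{3/4}+V^2)$ for some $\epsilon>0$. Thus

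$$dx=kF\,dt+\sqrt k\,g\,dw,\qquad k=5/(\epsilon\alpha),$$

satisfies (4) with $\beta(s)=5(s^{3/4}+s^2)$.

Let $Z=\{|x-p|\le1,\ V\ge c\}$. This compact set excludes the origin and has $p$ in its interior. Since $V\le9$ on $|x-p|=1$, we have $V=c$ on $\partial Z$. Near $\partial Z$ the noise flow is the identity, so $V$ strictly decreases along solutions there. No solution can therefore leave $Z$ in backward time.

Equation (2) is locally Lipschitz away from the origin. Solving it backward from $x(j)=p$ gives a solution that lies in $Z$ throughout $[0,j]$. The sets of initial states whose solutions stay in $Z$ on $[0,j]$ are thus nonempty, compact and decreasing in $j$. A point of their intersection never leaves $Z$. ∎

We replace (4) by a condition on level sets. Let $V$ be continuous, positive definite and radially unbounded. Let $\tau_k>0$ satisfy $\sum_{k\in\mathbb Z}\tau_k\le\alpha$.

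**Definition 2.3.** For a fixed noise realization, *level $k$ contracts on an interval $I$* if every solution with $V(x(s))\le2^k$ at some $s\in I$ satisfies, for $t\in I$ and as long as it exists,

$$V(x(t))<2^{k+1}\quad(t\ge s),\qquad V(x(t))\le2^{k-1}\quad(t\ge s+\tau_k).$$

**Lemma 2.3.** *(a) If all sufficiently high levels contract on each compact interval, every maximal solution is global.*

*(b) If all sufficiently low levels contract on each compact interval, a solution that reaches the origin stays there.*

*(c) If all levels $j\le k$ contract on $[s,s+\alpha]$ and $V(x(s))\le2^k$, then the solution exists on this interval, satisfies $V<2^{k+1}$ there, and has $x(s+\alpha)=0$.*

**Proof.** The first inequality of Definition 2.3 and Lemma 2.2(b) give (a) and the first two claims in (c). Letting $k\to-\infty$ in that inequality gives (b). By induction, the second inequality gives $V\le2^{j-1}$ on $[s+\tau_k+\dots+\tau_j,\,s+\alpha]$ for every $j\le k$. Hence $V(x(s+\alpha))=0$. ∎

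## 3. Controller design in strict-feedback form

Consider the high-order system

$$dx_i=\big(h_i(t,x)\lceil x_{i+1}\rfloor^{q_i}+f_i(t,x)\big)dt+g_i(\bar x_i)\,dw,\qquad i=1,\dots,n,\tag{5}$$

where $x_{n+1}=u$, $q_i\ge1$, and the continuous functions $h_i,f_i$ need not be known. We denote the $i$th drift by $b_i$. Fix

$$0<\nu<(1+q_1+q_1q_2+\dots+q_1\cdots q_{n-1})^{-1},$$

and define $r_1=1$ and $q_ir_{i+1}=r_i-\nu$. Then $1=r_1>r_2>\dots>r_{n+1}>0$.

**Assumption 3.1.** There are known constants $\underline h,\overline h>0$ and known continuous functions $\phi_i$ such that $\underline h\le h_i\le\overline h$ and

$$|f_i(t,x)|\le\phi_i(\bar x_i)\sum_{j\le i}|x_j|^{(r_i-\nu)/r_j}.$$

**Assumption 3.2.** Each $g_i:\mathbb R^i\to\mathbb R^{1\times d}$ is known and smooth, and $g_i(0)=0$.

**Remark 3.1.** Assumption 3.1 contains the drift hypothesis of [6], with $\kappa=-\nu$. Its exponents are below one, so every locally Lipschitz $f_i(\bar x_i)$ with $f_i(0)=0$ is allowed. Neither assumption restricts growth at infinity. Smoothness of $g$ is used to define solutions for all initial states at once. The nonsmooth diffusion terms admitted in [6] are not covered.

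Fix a smooth compactly supported function $\chi$ with $\chi=1$ on $[-2,2]$, and use the cutoffs

$$g_i^N(\bar y_i)=g_i(\bar y_i)\prod_{j\le i}\chi(y_j/N).$$

Let $\Psi^N_{s,t}$ correspond to $g^N$, and let $\Psi^{N,j}_{s,t}$ be its $j$th component.

**Lemma 3.1.** *The function $\Psi^{N,j}_{s,t}$ depends only on $\bar y_j$ and vanishes at $0$. If a solution of (5) has $\|\bar x_i\|\le N$ on $[s,t]$, the first $i$ rows of (3) hold with $\Psi^N$, however large the other coordinates are.*

**Proof.** By uniqueness, the first $i$ components of the flow of $g^N$ form the flow of $(g_1^N,\dots,g_i^N)$ on $\mathbb R^i$. The same then holds for the inverse flows. This and $g^N(0)=0$ prove the first claim. It also shows that $\bar x_i$ solves the $i$-dimensional equation with drift signal $(b_1,\dots,b_i)$ and any sufficiently large cutoff. Lemma 2.2(a), applied in $\mathbb R^i$, lowers the cutoff to $N$. ∎

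We can now state the main result.

**Theorem 3.1.** *Let (5) satisfy Assumptions 3.1 and 3.2, and let $w$ be of type (N1), (N2) or (N3). For every $\alpha>0$ and $\delta\in(0,1)$ there is a continuous feedback $u(x)$, smooth away from the origin and with $u(0)=0$, that has the following properties.*

*(i) Almost surely, all maximal solutions are global and the origin is absorbing. The origin is pathwise stable.*

*(ii) $\mathbb P(T^*>\alpha)\le\delta$.*

*(iii) In case (N1), $\mathbb P(T^*>j\alpha)\le\delta^j$ for $j=1,2,\dots$, and $\mathbb E\,T^*\le\alpha/(1-\delta)$.*

*(iv) If $w$ is a scalar fractional Brownian motion with any $H\in(0,1)$, interpreted as in (N2), then $\mathbb E\,T^*\le\alpha/(1-\delta)$.*

*The feedback depends only on $\alpha$, $\delta$, the known data and the law of $w$. In cases (iii) and (iv), system (5) is pathwise predefined-time stabilizable.*

**Proof.** For a compact interval $I$, define

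$$\mu_N(\tau,I)=\sup\big\{\|D\Psi^N_{s,t}(y)-\mathrm{Id}\|:\ s,t\in I,\ 0\le t-s\le\tau,\ \|y\|\le N\big\}.$$

By Lemma 2.1, $\mu_N(\tau,I)\to0$ as $\tau\to0$ for every realization. Fix any positive sequence $(\theta_N)$. Call $I$ *$N$-quiet* if $\mu_N(\theta_N,I)\le1/N$, and *quiet* if it is $N$-quiet for all $N$. Steps 1–3 are deterministic and work for every such sequence. The sequence is chosen in Step 4.

**Step 1: Form of the controller.** Set

$$\gamma_i(s)=K_i(|s|)\lceil s\rfloor^{r_{i+1}/r_i},\qquad e_1=x_1,\qquad e_{i+1}=x_{i+1}+\gamma_i(e_i),\qquad i=1,\dots,n.$$

Each $K_i$ will be continuous, positive, nondecreasing, and constant on $[0,2^{r_i}]$. The map $x\mapsto(e_1,\dots,e_n)$ is a homeomorphism fixing $0$. Therefore

$$V(x)=\max_{i\le n}|e_i|^{1/r_i}$$

is continuous, positive definite and radially unbounded. We use any continuous feedback satisfying

$$|u(x)+\gamma_n(e_n)|\le V(x)^{r_{n+1}}.\tag{6}$$

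One choice is $u=-\gamma_n(e_n)$. A partition of unity gives a choice that is smooth on $\mathbb R^n\setminus\{0\}$, and (6) makes it continuous at $0$. In either case, $|e_i|\le V^{r_i}$ for all $i\le n+1$.

Finally, put $\tau_k=\alpha\,2^{-\nu|k|}\big/\sum_{j\in\mathbb Z}2^{-\nu|j|}$.

**Step 2: Inductive choice of the gains.** Suppose $K_1,\dots,K_{i-1}$ have been chosen. Write $e_i=x_i+\Gamma_i(\bar x_{i-1})$, with $\Gamma_1=0$. For $k\in\mathbb Z$, put

$$\rho=2^k,\qquad m=\max\{k,0\},\qquad Q_{i,k}=\{\bar x_i:\ |e_j|\le(2\rho)^{r_j},\ j\le i\}.$$

The function $\Gamma_i$ and the compact sets $Q_{i,k}$ do not depend on $K_i,\dots,K_n$. Let $\eta_i=(2^{-r_i}-4^{-r_i})/4$.

We claim that there are constants $c=c_{i,m}\ge1$ and $\epsilon=\epsilon_{i,m}>0$ with two properties. First, whenever $\bar x_i\in Q_{i,k}$,

$$\|\bar x_j\|\le c\rho^{r_j}\ \ (j\le i),\qquad |b_l|\le c\rho^{r_j-\nu}\ \ (l\le j\le i,\ l<i),\qquad |f_i|\le c\rho^{r_i-\nu}.\tag{7}$$

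Second, for $\bar x_i,\bar y_i\in Q_{i,k}$,

$$|x_j-y_j|\le\epsilon\rho^{r_j}\ \text{ for all }j<i\quad\Longrightarrow\quad|\Gamma_i(\bar x_{i-1})-\Gamma_i(\bar y_{i-1})|\le\eta_i\rho^{r_i}.\tag{8}$$

For each $k\ge0$, this follows from compactness and uniform continuity. It remains to see that one pair of constants serves all $k\le0$.

The earlier gains are constant on $Q_{i,0}$. For $\rho\le1$, the dilation $x_j\mapsto\rho^{r_j}x_j$ therefore multiplies $e_j$ by $\rho^{r_j}$ and $\Gamma_i$ by $\rho^{r_i}$, and it maps $Q_{i,0}$ onto $Q_{i,k}\subset Q_{i,0}$. This gives (8), and $|x_j|=O(\rho^{r_j})$ uniformly in $k\le0$. Assumption 3.1 and $q_lr_{l+1}=r_l-\nu$ then give $f_i=O(\rho^{r_i-\nu})$ and $b_l=O(\rho^{r_l-\nu})$ for $l<i$. Since $\rho^{r_l}\le\rho^{r_j}$ for $l\le j$, (7) follows.

Now choose, in this order, an integer $N=N_{i,m}$ and positive numbers $\lambda=\lambda_{i,m}$ and $G=G_{i,m}$ such that

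$$N\ge c\max\Big\{2^m,\frac2\epsilon,\frac1{\eta_i}\Big\},\tag{9}$$

$$\lambda\le\frac{\epsilon}{4c},\qquad\lambda2^{m\nu}\le\min\{\theta_N,\tau_m\},\tag{10}$$

$$G=\max\Big\{1,\frac2{\underline h}\Big(c+\frac3\lambda\Big)\Big\}.\tag{11}$$

The time scale of coordinate $i$ at level $k$ is $\tau_{i,k}=\lambda_{i,m}\rho^\nu$. By (10), $\tau_{i,k}\le\min\{\theta_{N_{i,m}},\tau_k\}$ for every $k\in\mathbb Z$.

Choose $K_i$ so that

$$K_i\big((\rho/4)^{r_i}\big)\ge4(2+G_{i,m})\qquad\text{for all }k\in\mathbb Z.\tag{12}$$

For $k\le3$, only the four numbers $G_{i,0},\dots,G_{i,3}$ occur, so a constant value on $[0,2^{r_i}]$ suffices. For $k\ge4$, the arguments exceed $2^{r_i}$ and increase to infinity. A function $K_i$ of the required kind therefore exists, which completes the induction.

**Step 3: Contraction of a level.** We show that level $k$ contracts on $I$ whenever

$$\mu_{N_{i,m}}(\tau_{i,k},I)\le1/N_{i,m},\qquad i=1,\dots,n.\tag{13}$$

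Fix $i$ and omit the subscripts of the constants. Take $[s,t]\subset I$ with $t-s\le\tau_{i,k}$, on which a solution satisfies $V\le2\rho$. Then $\bar x_i\in Q_{i,k}$ there, and $\|\bar x_i\|\le N$ by (7) and (9). Lemma 3.1 gives, for $j\le i$,

$$x_j(t)-x_j(s)=\Big[x_j(t)-\Psi^{N,j}_{s,t}(\bar x_j(t))\Big]+\int_s^t\sum_{l\le j}\partial_l\Psi^{N,j}_{s,v}(\bar x_j(v))\,b_l\,dv.\tag{14}$$

Since $\Psi^{N,j}_{s,t}(0)=0$, the mean value theorem and (13) bound the absolute value of the bracket by $\|\bar x_j(t)\|/N\le(c/N)\rho^{r_j}$. For $j<i$, (7), (9) and (10) now yield

$$|x_j(t)-x_j(s)|\le(c/N+2c\lambda)\rho^{r_j}\le\epsilon\rho^{r_j}.$$

By (8), $\Gamma_i$ changes by at most $\eta_i\rho^{r_i}$ between $s$ and $t$.

Suppose in addition that $e_i\ge(\rho/4)^{r_i}$ on $[s,t]$. By (12),

$$x_{i+1}=e_{i+1}-\gamma_i(e_i)\le2\rho^{r_{i+1}}-(2+G)\rho^{r_{i+1}}=-G\rho^{r_{i+1}}.$$

For $i=n$ this uses (6). Since $G^{q_i}\ge G$, (7) and (11) give $b_i\le-(c+6/\lambda)\rho^{r_i-\nu}$.

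As $N\ge2$, (13) implies $\partial_i\Psi^{N,i}\ge\frac12$ and $\sum_{l<i}|\partial_l\Psi^{N,i}|\le\frac12$. The integrand in row $i$ of (14) is thus at most

$$-\tfrac12(c+6/\lambda)\rho^{r_i-\nu}+\tfrac12c\rho^{r_i-\nu}=-3\rho^{r_i}/\tau_{i,k}.$$

The bracket in that row is at most $\eta_i\rho^{r_i}$. Hence $\xi=e_i/\rho^{r_i}$ satisfies

$$\xi(t)-\xi(s)\le2\eta_i-3(t-s)/\tau_{i,k}.\tag{15}$$

If $t-s=\tau_{i,k}$, then $\xi(t)\le2+2\eta_i-3<0$, a contradiction. So every subinterval of $I$ on which $V\le2\rho$ and $\xi\ge4^{-r_i}$ is shorter than $\tau_{i,k}$, and $\xi$ rises by at most $2\eta_i$ on it.

Now let $V(x(s_0))\le\rho$, and suppose that $V\le2\rho$ on $[s_0,t]\subset I$. If $\xi(t)>4^{-r_i}$, take the longest interval $[s,t]\subset[s_0,t]$ on which $\xi\ge4^{-r_i}$. There are two cases.

- If $s>s_0$, then $\xi(s)=4^{-r_i}$, so $\xi(t)\le4^{-r_i}+2\eta_i<2^{-r_i}$.
- If $s=s_0$, then $t<s_0+\tau_k$ and $\xi(t)\le1+2\eta_i<2^{r_i}$.

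The same argument applies to $-\xi$ and to every $i$. It follows that $V(x(t))<2\rho$, and that $V(x(t))\le\rho/2$ if $t\ge s_0+\tau_k$. By continuity, $V$ never reaches $2\rho$ in $I$ after $s_0$. Thus level $k$ contracts.

For $k\le0$, the integer $N_{i,m}$ is fixed, while $\tau_{i,k}\to0$ as $k\to-\infty$. For $k>0$, we have $N_{i,m}\ge2^k$. Condition (13) therefore has three consequences for every realization and every compact $I$.

- **(P1)** All sufficiently low levels contract on $I$.
- **(P2)** If $I$ is $N$-quiet for all large $N$, all sufficiently high levels contract on $I$.
- **(P3)** If $I$ is quiet, all levels contract on $I$.

**Step 4: Choice of $\theta_N$.** Since $\mu_N(\tau,[0,N\alpha])\to0$ almost surely as $\tau\to0$, we can choose $\theta_N$ such that

$$\mathbb P\big([0,N\alpha]\text{ is not }N\text{-quiet}\big)\le\delta2^{-N}.\tag{16}$$

This choice involves $g$ and the law of $w$, but not the gains. By the Borel–Cantelli lemma, almost surely every compact interval is $N$-quiet for all large $N$. Then (P1), (P2) and Lemma 2.3(a),(b) give global existence and absorption.

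Let $k_0$ be the largest $k\le0$ for which (13) holds on $[0,\alpha]$. It is a finite random variable, and (13) also holds for all smaller $k$. Given $\varepsilon>0$, let $k\le k_0$ be the largest integer with $\{V<2^{k+1}\}\subset\{\|x\|<\varepsilon\}$. By Lemma 2.3(b),(c), solutions starting in $\{V\le2^k\}$ stay in $\{\|x\|<\varepsilon\}$. This proves (i).

Let $J$ be the first $j\ge0$ for which $I_j=[j\alpha,(j+1)\alpha]$ is quiet. By (P3) and Lemma 2.3,

$$T^*\le(J+1)\alpha.\tag{17}$$

Summing (16) gives $\mathbb P(J\ge1)\le\delta$, which proves (ii).

In case (N1), the maps $\Psi^N_{s,t}$ with $s,t\in I_j$ are determined by the increments of $w$ on $I_j$. The events that $I_j$ is quiet are therefore independent and equally likely. Hence $\mathbb P(J\ge j)\le\delta^j$, and (17) gives (iii).

In case (N2), put $L_N=1+\sup\|Dg^N\|$. Gronwall's inequality gives

$$\|D\Psi^N_{s,t}-\mathrm{Id}\|\le\exp\big(L_N|w(t)-w(s)|\big)-1.\tag{18}$$

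For fractional Brownian motion, fix $a\in(0,H)$ and let $Y_j$ be the $a$-Hölder seminorm of $w$ on $I_j$. Proposition 6.1 provides $M$ with

$$\sum_{j\ge1}\mathbb P(Y_0>M,\dots,Y_{j-1}>M)\le\delta.$$

Before constructing the gains, decrease $\theta_N$ so that $L_NM\theta_N^a\le\log(1+1/N)$. This preserves (16). By (18), $Y_j\le M$ now implies that $I_j$ is quiet. Thus $\mathbb EJ\le\delta$, and (17) gives (iv). ∎

The deterministic part of the proof yields a guarantee that needs no probabilistic model.

**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold with $d=1$. Let $\mathcal W$ be a family of continuous paths that is equicontinuous on $[0,\alpha]$, interpreted as in (N2). Then one continuous time-invariant feedback gives $T^*\le\alpha$ for every $w\in\mathcal W$.*

**Proof.** By (18), one sequence $(\theta_N)$ makes $[0,\alpha]$ quiet for all $w\in\mathcal W$. Apply (P1), (P3) and Lemma 2.3(b),(c). ∎

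**Remark 3.2.** By the Arzelà–Ascoli theorem, a single feedback therefore gives $\mathbb P(T^*>\alpha)\le\delta$ for every law in a tight family of laws on $C[0,\alpha]$. For example, it can serve a Stratonovich Wiener noise together with a sequence of smooth approximations converging to it in law.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, for every $\alpha>0$ there is a time-varying feedback such that, almost surely, $T^*<\alpha$ and the input is bounded along each solution.*

**Proof.** Put $t_j=\alpha(1-2^{-j})$. For each $j\ge0$, choose $(\theta_N)$ so that $[t_j,t_{j+1}]$ fails to be $N$-quiet with probability at most $2^{-j-N}$. Let $u_j$ be the feedback of Steps 1–3 for this sequence and the deadline $t_{j+1}-t_j$. Use $u_j$ on $[t_j,t_{j+1})$, and use $u_0$ from time $\alpha$ on.

By the Borel–Cantelli lemma and (P2), almost surely no solution explodes on any of these intervals. The $j$th interval is quiet with probability at least $1-2^{-j}$, so almost surely one of them is. All solutions vanish at its end and remain zero by (P1). Only finitely many of the laws $u_j$ act on nonzero states, so each input is bounded. ∎

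For single-input linear plants, the structure assumed in Corollary 3.1 is also necessary.

**Theorem 3.2.** *Consider $dx=(Ax+Bu)dt+Sx\,dw$, with scalar $u$ and with $w$ interpreted as in (N2). Let $\mathcal X_j=\operatorname{span}\{B,AB,\dots,A^{j-1}B\}$. The following are equivalent.*

*(a) For every $\alpha>0$ and every family $\mathcal W$ of continuous paths equicontinuous on $[0,\alpha]$, some continuous feedback $u(x)$ gives $T^*\le\alpha$ for all $w\in\mathcal W$.*

*(b) $\mathcal X_n=\mathbb R^n$ and $S\mathcal X_j\subset\mathcal X_j$ for $j=1,\dots,n$.*

**Proof.** Taking $w=0$ in (a) gives null controllability, so $\mathcal X_n=\mathbb R^n$ under either statement. In the basis $A^{n-1}B,\dots,AB,B$, the $i$th drift is $x_{i+1}+a_ix_1$ for some constant $a_i$. The invariance condition says that $S$ is lower triangular in this basis. Thus (b) implies (a) by Corollary 3.1.

Suppose that $S$ is not lower triangular, and let $j$ be its last column with a nonzero entry above the diagonal. Put $y=\bar x_{j-1}$ and $v=x_j$. For a Lipschitz path $w$,

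$$\dot y=(A_0+\dot wS_0)y+(p_0+\dot w\,p)v,$$

with constant matrices $A_0,S_0$, a unit vector $p_0$, and a vector $p\ne0$. Let $M=2/|p|$, and on $\{y\ne0\}$ consider

$$\dot w=\frac{Mv}{|v|+|y|}.\tag{19}$$

Then $|\dot w|\le M$ and $\dot w\,v\ge M(|v|-|y|)$. Put $\xi=p'y/|p|$. For a constant $L>0$ depending only on the plant,

$$\dot\xi\ge|v|-L|y|,\qquad|\dot y|\le L(|y|+|v|).$$

Consequently,

$$\dot\xi\ge|\dot y|/L-(L+1)|y|.\tag{20}$$

Take $\alpha=1/(L(L+1))$, let $\mathcal W$ consist of all $M$-Lipschitz paths, and suppose that a feedback as in (a) exists. By Peano's theorem, the closed loop coupled with (19) has a maximal solution in $\{y\ne0\}$ with $y(0)=p/|p|$, defined on some $[0,T)$. Keep $w$ constant after $T$ if $T<\infty$. Then $w\in\mathcal W$, so the solution extends globally and vanishes at $\alpha$. Hence $T\le\alpha$, and $y(T)=0$ by maximality.

Let $\Lambda=\int_0^T|\dot y|\,dt$. Since $y(T)=0$, we have $|y|\le\Lambda$ on $[0,T]$. Integrating (20) gives

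$$-1=\xi(T)-\xi(0)\ge\Lambda/L-(L+1)\alpha\Lambda=0,$$

a contradiction. ∎

**Remark 3.3.** The necessity in Theorem 3.2 concerns robustness to families of noise paths. We do not claim that triangularity is necessary for one particular noise law, such as Wiener measure.

## 4. Examples

The first example illustrates the scope of Theorem 3.1. The second shows a limit of time-invariant feedback.

**Example 4.1.** We take the drift of the second simulation example in [6] with stronger diffusion terms:

$$dx_1=\big(h_1\lceil x_2\rfloor^{5/3}-\lceil x_1\rfloor^{3/4}\big)dt+x_1^2\,dw,\qquad dx_2=h_2\lceil u\rfloor^{4/3}dt+x_1\exp(x_2^2)\,dw,$$

where $1\le h_i\le2$. The assumptions hold with $\nu=1/4$, $r_2=9/20$ and $r_3=3/20$. Step 1 gives the controller

$$u=-K_2(|e_2|)\lceil e_2\rfloor^{1/3},\qquad e_2=x_2+K_1(|x_1|)\lceil x_1\rfloor^{9/20}.$$

Let $w$ be a fractional Brownian motion of any Hurst index. The noise alone sends $x_1$ to $x_1/(1-x_1w(t))$, so it makes some initial states explode in arbitrarily short time. With the gains of Step 2, almost surely no solution explodes, and the expected time until all solutions are zero is at most $\alpha/(1-\delta)$.

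**Example 4.2.** Consider the Itô equation $dx=u(x)dt+x\,dw$ with any continuous $u$ and $x(0)=1$. The ratio $u(x)/x$ is bounded on $[1/2,2]$. By Girsanov's theorem, on each finite horizon the law of the solution stopped on leaving $(1/2,2)$ is equivalent to that of a stopped geometric Brownian motion. The latter remains in the interval for any given time with positive probability. Hence $\mathbb P(T^*>t)>0$ for every $t$.

Thus Theorem 3.1(ii) is false for $\delta=0$, and the feedback in Corollary 3.2 cannot in general be replaced by a continuous time-invariant one.

## 5. Conclusion

A bound on the expected settling time of each trajectory does not imply that the state space ever collapses. For strict-feedback systems satisfying Assumptions 3.1 and 3.2, a continuous time-invariant feedback achieves this collapse by a prescribed time with any prescribed probability below one. The design uses only the continuity of the noise flow, so it applies to Brownian, fractional and rough disturbances alike. Nonsmooth diffusion terms, control-dependent noise and output feedback are not treated here.

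## 6. Appendix

**Proof of Lemma 2.2.** (a) By local uniqueness, the orbits of the two noise flows starting at a given $(s,y)$ agree while they remain in $U$. In case (N3), this follows by approximating the driver with smooth paths. In case (N1), it holds outside one null set for all rational $(s,y)$. It extends by continuity to every compact orbit segment in $U$.

Fix $t_0$ and $y_0\in U$. By Lemma 2.1, there are neighborhoods $I$ of $t_0$ and $U_0$ of $y_0$ such that $\Psi_{v,t}(y)\in U$ for all $v,t\in I$ and $y\in U_0$. The segment $v\mapsto\Psi_{v,t}(y)$, $s\le v\le t$, is then an orbit of both flows. Hence the two maps $\Psi_{s,t}$ agree on $U_0$ for $s\le t$ in $I$, and so do their derivatives. Identity (3) is therefore locally the same for both fields. Its equivalent form (2) is local in time, which proves (a).

(b) Substituting $b=f(t,\Phi_t(z),u(\Phi_t(z)))$ makes (2) an ordinary differential equation with a continuous right side. Peano's theorem and (a) give local existence. If $x$ is bounded up to a finite terminal time, one cutoff serves throughout and $\dot z$ is bounded. Then $z$ has a limit, and the solution extends.

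(c) Let $\tau$ be the exit time of the Itô solution from $\{\|y\|<N\}$, and put $b^N=b\,\mathbf 1_{\{t<\tau\}}$. Solve (2) with the flow of $g^N$, the signal $b^N$, and $z(0)=x(0)$. The right side is locally Lipschitz in $z$, so $z$ is unique and adapted.

By the generalized Itô formula [18, Theorem 3.3.1], $\tilde x=\Phi_t(z)$ satisfies $d\tilde x=b^Ndt+g^N(\tilde x)dw$ as long as $z$ exists. This equation has a unique global solution, so $z=\Phi_t^{-1}(\tilde x)$ cannot explode. Uniqueness also gives $\tilde x=x$ on $[0,\tau]$. Let $N\to\infty$ and use (a). ∎

**Proposition 6.1.** *Let $w$ be a scalar fractional Brownian motion, let $0<a<H<1$, and let $Y_j$ be its $a$-Hölder seminorm on $[j\alpha,(j+1)\alpha]$. Then*

$$\lim_{M\to\infty}\sum_{m\ge1}\mathbb P(Y_0>M,\dots,Y_{m-1}>M)=0.$$

**Proof.** Put $F_m=(Y_0^2+\dots+Y_{m-1}^2)^{1/2}$. It is the supremum of the centered Gaussian variables $\sum_{j<m}\beta_jZ_j$, where $\sum_j\beta_j^2\le1$ and

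$$Z_j=\frac{w(t_j)-w(s_j)}{(t_j-s_j)^a},\qquad j\alpha\le s_j<t_j\le(j+1)\alpha.$$

Fernique's theorem and stationarity of the increments give $\mathbb EF_m\le c_1\sqrt m$.

Each $Z_j$ has variance at most $\alpha^{2H-2a}$. On disjoint intervals, the covariance of increments is the double integral of $H(2H-1)|s-t|^{2H-2}$. Hence

$$|\mathbb EZ_jZ_l|\le\alpha^{2H-2a}(|j-l|-1)^{2H-2}\qquad(|j-l|\ge2).$$

Since $2H-2\le H-1$, the absolute row sums of the covariance matrix are at most $c_2m^H$. This also bounds the variance of $\sum_j\beta_jZ_j$.

Borell's inequality [22, Theorem 2.1.1] states that an almost surely finite supremum $F$ of centered Gaussian variables of variance at most $s^2$ satisfies $\mathbb P(F>\mathbb EF+r)\le\exp(-r^2/(2s^2))$. For $M>c_1$, it gives

$$\mathbb P(Y_0>M,\dots,Y_{m-1}>M)\le\mathbb P(F_m>M\sqrt m)\le\exp\Big(-\frac{(M-c_1)^2}{2c_2}\,m^{1-H}\Big).$$

Dominated convergence completes the proof. ∎
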